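# The size of cavity messages in multi-stage stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cavity method is applied to a stochastic optimization problem with $K$ stages, every stage wraps the messages in a further layer of distributions and functions. We ask whether these nested messages can be compressed. For unweighted bipartite matching with independently available vertices, we consider the number of bits needed to describe the effect of a branch across one edge, to a small additive accuracy $\varepsilon$. In the worst case over trees, this number is a tower of exactly $K-2$ exponentials with a power of $1/\varepsilon$ on top. The lower bound holds at constant accuracy, on trees of maximum degree three, and for randomized interactive protocols. The same construction shows that approximating the optimum on such trees within $n^{1-\delta}$, for $n$ vertices and fixed $\delta>0$, is NP-hard with three stages and PSPACE-hard with arbitrarily many. With two stages this task takes polynomial time. The bounds on messages extend to the stochastic independent set problem on cacti of triangles.

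## I. Introduction

Decisions under uncertainty are often taken in stages, with part of the data revealed between one decision and the next. The optimum is then an alternating sequence of maximizations and expectations. Even when the constraints form a sparse graph and the data are independent, each decision may depend on everything observed so far.

Altarelli, Braunstein, Ramezanpour and Zecchina [1, 2] proposed to evaluate this sequence by the cavity method. The last stage is solved by Max Sum, the average over its parameters gives surveys of the Max Sum messages, and the preceding stage is solved by messages that are functions of these surveys. For two-stage matching and independent set, a few tens of bins per message give a practical algorithm. In Ref. [2] they also write the recursion for the $K$-stage independent set problem. They judge its nesting to be prohibitive and replace it by a heuristic.

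Is this nesting a property of the problem, or only of the representation? There is good reason to hope for compression. The two sides of an edge in a tree interact through a single binary variable, which is set once and is worth at most one unit, and their random parameters are independent. In the deterministic problem one bit describes a whole branch.

We show that for matching the nesting is intrinsic, and we find its exact height. A direct discretization costs two exponentials per stage, one for the survey and one for the function of the survey. The first can be removed. The second cannot be removed by any encoding.

The closest earlier results concern running time on graphs with loops. Two-stage matching is NP-hard [3], and also hard to approximate [4, 5]. Papadimitriou, Pollner, Saberi and Wajc [6] proved that the optimal online value under independent arrivals is PSPACE-hard to approximate within some constant factor. Braverman et al. [7] extended this to unweighted graphs; see Ref. [8] for further hardness results. The reductions of Refs. [6, 7] copy the incidence structure of a formula into the graph, so they say nothing about trees, where the cavity equations are exact. We obtain PSPACE-hardness on unweighted trees of maximum degree three, at additive error $n^{1-\delta}$. At error $\varepsilon n$ with $\varepsilon$ fixed, trees are easy.

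Towers on tree-like inputs are known for exact problems in logic with alternating quantifiers [9, 10], and quantified formulas of bounded width are PSPACE-complete [11]. In our setting there is no adversary, the only constraint is the matching constraint, and the answer is approximate. The memory needed by belief propagation has been studied for the different problem of reconstruction on trees [12].

Section II defines the problem and states the results. Section III bounds the messages from above. Section IV contains the lower bounds for matching and compares them with two algorithms. Section V treats independent sets.

## II. Problem definition

An instance is a bipartite graph $G=(L,R;E)$, a partition $L=L_1\cup\dots\cup L_K$, and probabilities $p_l\in[0,1]$ for $l\in L$, with $p_l=1$ on $L_1$. Each vertex $l$ is available ($t_l=1$) independently with probability $p_l$. At stage $k$ the availabilities $\mathbf t_k$ of $L_k$ are revealed. One then chooses, irrevocably, a matching $\mathbf x_k$ between available vertices of $L_k$ and free vertices of $R$. The optimum is

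$$W(G)=\max_{\mathbf x_1}\mathbb E_{\mathbf t_2}\max_{\mathbf x_2}\cdots\mathbb E_{\mathbf t_K}\max_{\mathbf x_K}\ \sum_k|\mathbf x_k|. \tag{1}$$

The energy of Ref. [2] counts unmatched vertices, and its optimal mean is $\sum_lp_l+|R|-2W(G)$.

We use two elementary facts.

- **Additivity.** If two controlled processes have independent randomness, separate actions and additive rewards, their optimal values add. This follows by backward induction.
- **Stability.** Deleting a vertex lowers $W$ by an amount in $[0,1]$, and changing one $p_l$ by $\gamma$ changes $W$ by at most $\gamma$. Indeed, one can simulate the optimal policy of either instance in the other, omitting the one edge that may be impossible.

By stability, our lower bounds are unaffected if one requires $0<p_l<1$ outside $L_1$, as in Ref. [2].

A *left branch* $A$ is an instance on a finite tree rooted in $L$, and a *right branch* $B$ is one rooted in $R$. Joining the roots by an edge gives a tree $A+B$. The contribution of that edge is

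$$\Delta(A,B)=W(A+B)-W(A)-W(B)\in[0,1]. \tag{2}$$

Up to a factor $-2$, this is the edge term of the Bethe energy, which the cavity method computes from the two messages on the edge.

A *message scheme of accuracy $\varepsilon$* assigns a binary string to every branch, in such a way that the strings of $A$ and $B$ determine $\Delta(A,B)$ within $\varepsilon$. Let $H_K(\varepsilon)$ be the smallest string length for which such a scheme exists. There is no restriction on the size of the branches or on how the strings are computed. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$c\,\varepsilon^{-1/2}\le H_2(\varepsilon)\le C\varepsilon^{-1/2},$$

$$\exp_{K-2}(c\,\varepsilon^{-1/2})\le H_K(\varepsilon)\le\exp_{K-2}(C\varepsilon^{-3})\qquad(K\ge3).$$

*The lower bounds hold already when $A+B$ has maximum degree three. They also apply to the worst-case number of bits exchanged by any randomized interactive protocol between the owners of $A$ and $B$ that performs either of these tasks with probability at least $2/3$:*

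*(a) estimating $\Delta(A,B)$ within $\varepsilon$;*

*(b) choosing a first-stage matching, each party in its own branch, whose optimal continuation is within $\varepsilon$ of $W(A+B)$.*

**Theorem 2.** *Fix $\delta\in(0,1)$. On $n$-vertex trees of maximum degree three with rational probabilities, approximating $W$ within an additive error $n^{1-\delta}$ is NP-hard for $K=3$, and PSPACE-hard when $K$ is part of the input. Both statements refer to polynomial-time Turing reductions.*

For comparison we record what standard techniques achieve.

**Proposition 3.** *On an $n$-vertex forest and for $0<\varepsilon\le1$, $W$ can be approximated within $\varepsilon n$ using $O(n/\varepsilon^2)$ arithmetic operations if $K=2$, and using $2^{O(1/\varepsilon)}n$ operations for any $K$.*

## III. Cavity approach: binning the nested surveys

In this section we prove the upper bounds of Theorem 1. We write an exact recursion for $\Delta$, discretize its last two stages using convexity, and then go back one stage at a time.

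Fix the stage $\sigma$ of the root of $A$. At stage $\sigma$, give each branch the additional option of *reserving* its root, provided the root is available and is not otherwise matched. A reserved root cannot be used inside its branch. Let $z,z'$ indicate the two reservations, and add a final bonus $zz'$. The joint optimum is then $W(A+B)$, while the separate optima, without the bonus, are still $W(A)$ and $W(B)$.

A *state* is a branch together with a history. We write $a,b$ for left and right states just after $\mathbf t_k$ is revealed. We write $\alpha,\beta$ for states just before, and regard them as distributions over the former. An action $x$ takes $a$ to a state $ax$. Its *regret* $\rho(a,x)\ge0$ is the loss in optimal expected gain that it causes for the branch alone. Every state has an action of regret zero.

Let $\Delta_k(a,b)$ be the joint optimal future gain, bonus included, minus the two separate ones. Define $\bar\Delta_k(\alpha,\beta)$ likewise. Starting from $\bar\Delta_{K+1}=zz'$, we have

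$$\Delta_k(a,b)=\max_{x,y}\big[\bar\Delta_{k+1}(ax,by)-\rho(a,x)-\rho(b,y)\big], \tag{3}$$

$$\bar\Delta_k(\alpha,\beta)=\sum_{a,b}\alpha(a)\beta(b)\,\Delta_k(a,b). \tag{4}$$

All these quantities lie in $[0,1]$, and $\Delta_1$ evaluated at the initial states is $\Delta(A,B)$.

Call such a function *$(N,\delta)$-binned* if the left states and the right states, taken over all branches, can each be divided into at most $N$ classes so that the function is within $\delta$ of a $[0,1]$-valued matrix indexed by the classes.

At stage $K$ the regrets are integers. Hence $\Delta_K(a,b)=\mu(a)\mu(b)$, where $\mu$ indicates that some action of regret zero ends with the root reserved. It follows that $\bar\Delta_K(\alpha,\beta)=P(\alpha)P(\beta)$, where $P=\mathbb E\mu$ is the survey. Equation (3) becomes

$$\Delta_{K-1}(a,b)=\max_y\big[f_a(P(by))-\rho(b,y)\big],\qquad f_a(u)=\max_x\big[uP(ax)-\rho(a,x)\big].$$

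Replacing $a$ by $a'$ changes this value by at most $\|f_a-f_{a'}\|_\infty$, and the same holds for the right state.

Each $f_a$ is convex and 1-Lipschitz on $[0,1]$, with $f_a(0)=0$. By Bronshtein's theorem [13], such functions can be divided into $\exp O(\gamma^{-1/2})$ classes of uniform diameter at most $\gamma$. Taking $\gamma=\varepsilon/4$ shows that $\Delta_{K-1}$ is $(e^{h_0},\varepsilon/2)$-binned, where $h_0=C_1\varepsilon^{-1/2}\ge2$ and $C_1$ is absolute.

**Lemma 4.** *Let $N\ge3$ and $0<\gamma\le1/2$. If $\Delta_{k+1}$ is $(N,\delta)$-binned, then $\Delta_k$ is $(N',\delta+4\gamma)$-binned with $\ln N'\le\exp(3\gamma^{-2}\ln^2N)$.*

*Proof.* For the average (4) we use the sampling argument of Refs. [14, 15]. Let $J$ be the matrix approximating $\Delta_{k+1}$. Draw $d=\lceil\gamma^{-2}\ln N\rceil$ independent classes according to $\alpha$, and let $\hat\alpha$ be their empirical distribution. By Hoeffding's inequality, $\|\alpha J-\hat\alpha J\|_\infty>\gamma$ has probability at most $2Ne^{-2d\gamma^2}<1$. Label $\alpha$ by a sample for which this event does not occur, and do the same for $\beta$. Then $|\alpha J\beta-\hat\alpha J\hat\beta|\le2\gamma$. Thus $\bar\Delta_{k+1}$ is $(N^d,\delta+2\gamma)$-binned, with some matrix $\bar J$.

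Now substitute $\bar J$ in (3). For each class $i$, let $r_a(i)$ be the least regret of an action leading from $a$ into $i$. Truncate it at 1, and set it to 1 if there is no such action. The maximum equals

$$\max_{i,j}\big[\bar J_{ij}-r_a(i)-r_b(j)\big].$$

Indeed, terms with a regret of at least 1 are nonpositive, while two actions of regret zero give a nonnegative term. Label each state by its vector $r$, rounded down to multiples of $\gamma$. This adds an error of at most $2\gamma$, and

$$\ln N'\le N^d\ln(1+1/\gamma)\le\exp(3\gamma^{-2}\ln^2N).\qquad\square$$

Apply the lemma with $\gamma_j=2^{-j-4}\varepsilon$ for $j=0,\dots,K-3$. The total error is at most $\varepsilon$. The function $\Delta_1$ needs at most $e^{h_{K-2}}$ classes, where

$$u_j=3\gamma_j^{-2}h_j^2,\qquad h_{j+1}=e^{u_j}.$$

Since $u_j\ge768\cdot4^j$, we have $4u_{j+1}\le16u_je^{2u_j}\le e^{4u_j}$. Therefore $4u_j\le\exp_j(4u_0)$, with $u_0=O(\varepsilon^{-3})$.

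The left branch sends $\sigma$ and its class. The right branch sends its class for each of the $K$ values of $\sigma$. This takes at most $2Kh_{K-2}$ bits. For $K=2$ that is $O(\varepsilon^{-1/2})$. For $K\ge3$ it is at most $e^{4u_{K-3}}\le\exp_{K-2}(4u_0)$. The upper bounds of Theorem 1 follow.

## IV. The multi-stage stochastic matching problem

We must now show that the maximization in (3) really generates exponentially many distinguishable states at every stage. We first show that matching on trees can simulate a game with prices, and then build the hard instances in that game.

### A. From menus to trees

A *menu* $F$ is a finite rooted tree of components. Each component passes an output bit towards the root, and there are four kinds.

1. A *source* has no input. Its output is 1 with probability $q$ and is revealed at stage $K$.
2. An *OR node* outputs the disjunction of its one or two inputs. Larger ORs are built from these.
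3. A *chance gate* of stage $k\in\{2,\dots,K-1\}$ is open with probability $p$. Its state is revealed before the decisions of stage $k$.
4. A *price gate* of stage $k\in\{1,\dots,K-1\}$ is open if the controller buys it at stage $k$, at a price $\pi\ge0$.

All coins are independent. A gate $g$ has one input $z_g$ and outputs $o_gz_g$, where $o_g$ indicates that it is open. The *time* of a chance gate is $k-\frac12$, and that of a price gate is $k$. Times must increase strictly away from the root.

Let $z_F$ be the output of $F$, and $\operatorname{cost}_F$ the total price paid in $F$. For a controller who sees both menus, define

$$\Gamma(F,F')=\max\mathbb E[z_Fz_{F'}-\operatorname{cost}_F-\operatorname{cost}_{F'}],\qquad U(F)=\max\mathbb E[z_F-\operatorname{cost}_F].$$

Clearly $0\le\Gamma(F,F')\le U(F)\le1$. A menu is *admissible* if every price gate satisfies $\pi\le U(F_0)$, where $F_0$ is the menu at its input.

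**Lemma 5.** *To each admissible menu $F$ one can associate a left branch $A_F$ and a right branch $B_F$, with $O(1)$ vertices per component, such that for all admissible $F,F'$*

$$\Delta(A_F,B_{F'})=\Gamma(F,F').$$

*The tree $A_F+B_{F'}$ has maximum degree at most three, and all its vertices with $p_l<1$ are leaves. An $\varepsilon$-optimal first-stage matching determines, separately in each branch, first-stage purchases that are $\varepsilon$-optimal for $\Gamma$.*

*Proof.* Unless specified otherwise, a vertex of $L$ has stage $K$ and probability 1. Each component receives an *output vertex*, which lies in $L$ in the left construction and in $R$ in the right construction. The root of the branch is the output vertex of the top component.

- A source is, on the left, a single vertex of probability $q$. On the right it is a vertex with one child of probability $1-q$.
- An OR node or a gate consists of its output vertex $v$ and a child $u$ of $v$. The children of $u$ are the output vertices of the inputs.
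- A gate also has a *control vertex* $r\in R$. On the left, $r$ is a new child of $v$, and the gate is open if $r$ is matched before stage $K$. On the right, $r=v$, and the gate is open if $r$ is not matched before stage $K$.

These vertices form the *core*. To the control vertex of a gate of stage $k$ we attach the following.

- For a chance gate, a leaf in $L_k$, of probability $p$ on the left and $1-p$ on the right.
- For a price gate, a path $r-l-r^*-l^*$ with $l\in L_k$. Put $\theta=U(F_0)-\pi\in[0,1]$. The leaf $l^*\in L_K$ has probability $\theta$ on the left and $1-\theta$ on the right.

The claims about degrees and leaves follow by inspection.

By stability, it is optimal to match the leaf of a chance gate whenever it is available. It is also optimal to match the vertex $l$ of a price gate, since leaving it unmatched is no better than matching it to $r^*$. Matching $l$ to $r$ instead of $r^*$ earns an extra $p_{l^*}$ in expectation outside the core. Thus the decisions before stage $K$ reduce to choosing the states of the price gates.

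At stage $K$, leaf removal gives a maximum matching of the remaining core. Define the signals

$$\mu_w=\mathbb 1[w\text{ is present}]\prod_{w'\text{ core child of }w}(1-\mu_{w'}).$$

The matching has one edge for each present vertex having a child of signal 1. The edge joining the branches adds the product of the two root signals.

By induction, the signal of every output vertex is the output of its component. The pair $u,v$ contributes 1 at an OR node or an open gate. At a closed gate it contributes $z_g+1$ on the left and $z_g$ on the right. Including the attached vertices, and replacing $t_{l^*}$ by its mean, the contribution of a gate is:

| | left | right |
|---|---|---|
| chance gate | $1+o_g+(1-o_g)z_g$ | $1+(1-o_g)z_g$ |
| price gate | $2+\theta_g+(1-o_g)(z_g-\theta_g)$ | $2+(1-o_g)(z_g-\theta_g)$ |

Sources contribute terms that do not depend on the decisions. Put $\theta_g=0$ for chance gates. Up to an additive constant, $W(A_F+B_{F'})$ is then the optimal expectation of

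$$z_Fz_{F'}+\sum_g(1-o_g)(z_g-\theta_g). \tag{5}$$

Omitting $z_Fz_{F'}$ gives $W(A_F)+W(B_{F'})$, with the same constant.

We convert the terms of (5) into prices one gate at a time, from the leaves upwards. Suppose this has been done inside the input $F_0$ of $g$. The state of $g$ is known before anything in $F_0$ is revealed or decided. If $g$ is closed, $F_0$ enters the objective only through $z_g-\operatorname{cost}_{F_0}$. By additivity, it then contributes exactly $U(F_0)$ to the continuation value.

Now replace $(1-o_g)z_g$ by $(1-o_g)U(F_0)$. If $g$ is closed, $F_0$ contributes $U(F_0)+\max\mathbb E[-\operatorname{cost}_{F_0}]=U(F_0)$, as before. If $g$ is open, nothing changes. So the optimal values are unchanged in every state just after $g$ is resolved, and hence in all earlier states. For a price gate the term of $g$ has become $\pi-o_g\pi$. For a chance gate its mean is now a constant.

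When all gates are converted, the objective is that of $\Gamma(F,F')$ plus a constant. The same conversion without the term $z_Fz_{F'}$ gives the same constant, plus $\max\mathbb E[-\operatorname{cost}_F-\operatorname{cost}_{F'}]=0$. Subtraction gives $\Delta=\Gamma$. The conversion also preserves, up to that constant, the value of every state just after stage 1. This proves the last assertion. $\square$

### B. Comparing two labels

Fix an integer $m\ge1$ and set

$$\eta=\frac1{200m^2},\qquad q_i=1-\frac{i}{10m},\qquad \pi_i=\frac{q_i^2-\eta}{2}\qquad(1\le i\le m).$$

A *ticket* with label $i$ is a source of probability $q_i$ under a price gate of stage $K-1$ and price $\pi_i$. Since $0.4<\pi_i<0.5<q_i$, tickets are admissible. The prices imitate the quadratic scoring rule:

$$q_iq_j-\pi_i-\pi_j=\eta\,[1-(i-j)^2]. \tag{6}$$

In all the menus below, every source belongs to a ticket, and every gate outside the tickets has time less than $K-1$. Call a gate *reachable* if all the gates above it are open.

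**Lemma 6.** *In a game between two such menus, the continuation value just before the decisions of stage $K-1$ is $\eta$ if some label has a reachable ticket on both sides. Otherwise it is 0.*

*Proof.* Buying nothing yields 0, and buying an unreachable ticket is useless. Three tickets cost more than 1, and tickets on one side only earn nothing. The remaining option is one reachable ticket on each side, whose value is (6). $\square$

### C. One exponential per stage

Lemma 6 is an equality test on $m$ labels. With one more stage we turn it into an equality test on exponentially many types. A new type is a set of old types. Chance keeps a few of its elements, and a small price prevents the controller from trying many sets at once. Iterated encodings of this kind are used in distributed colouring [16] and in interactive authentication [17].

We need the usual Gilbert–Varshamov construction.

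**Lemma 7.** *Let $\tau\ge2$ and $M\ge16\tau^6$ be integers. An $M$-element set has at least $\exp(M/(16\tau^6))$ subsets of a common size $s\ge\tau$ whose pairwise intersections have size at most $s/\tau^3$.*

*Proof.* Put $Q=8\tau^3$, $s=\lfloor M/Q\rfloor\ge M/(16\tau^3)$ and $d=\lceil s/\tau^3\rceil$. Regard words in $\{1,\dots,Q\}^s$ as $s$-subsets of a set of size $sQ\le M$. The fraction of words agreeing with a given word in at least $d$ positions is at most $\binom sdQ^{-d}\le(e/8)^d\le e^{-d}$. Greedy selection gives at least $e^d$ words with pairwise agreement at most $d-1$. $\square$

Assume $m\ge25\cdot2^{23}$. Let $\Lambda_0=\{1,\dots,m\}$ and $\tau_j=2^{j+2}$. Let $\Lambda_j$ be the family of $s_j$-subsets of $\Lambda_{j-1}$ given by Lemma 7 with $\tau=\tau_j$. Its members are the *types of level $j$*, and we write $M_j=|\Lambda_j|$.

To check that the lemma applies at each step, set

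$$X_j=\frac{M_j}{16\tau_{j+1}^6}=2^{-6j-22}M_j,\qquad Y_j=\exp_j(2^{-23}m).$$

We claim that $X_j\ge2Y_j$, which holds with equality at $j=0$. Since $Y_j\ge25+5j$, we have $e^{Y_j}\ge2^{6j+29}$. The claim for $j$ therefore gives $X_{j+1}\ge2^{-6j-28}e^{2Y_j}\ge2Y_{j+1}$. In particular,

$$M_j\ge2^{6j+23}Y_j\quad(j\ge0),\qquad M_j\ge Y_j^2\quad(j\ge1). \tag{7}$$

For $\omega\in\Lambda_0$, let $F_\omega$ be the ticket with label $\omega$. For $\omega\in\Lambda_j$ with $1\le j\le K-2$, build $F_\omega$ as follows.

1. Put each $F_\zeta$, $\zeta\in\omega$, under its own chance gate of stage $K-j$ and probability $\sqrt{\tau_j/s_j}$.
2. Take the OR of these menus.
3. Put the result under a price gate of stage $K-1-j$ and price $\eta/(2\tau_j)$.

We say that the top gate of $F_\omega$ has type $\omega$. Times increase away from the root, as required.

**Lemma 8.** *Let each of two menus be an OR of menus $F_\omega$, all of the same level $j'\le K-2$, and let $j\le j'$. Just before the decisions of stage $K-1-j$, the continuation value lies in $[0,\eta]$. It is 0 if no type of level $j$ is reachable on both sides. Otherwise it is at least $v_j=\eta\,(\frac12+2^{-j-1})$.*

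*Proof.* The case $j=0$ is Lemma 6. Let $j\ge1$, and write $\tau=\tau_j$ and $s=s_j$. The range $[0,\eta]$ is inherited from level $j-1$.

Suppose a type $\omega$ is reachable on both sides, and buy one reachable gate of that type on each side. Each $\zeta\in\omega$ then becomes reachable on both sides independently with probability $\tau/s$. The probability that none does is at most $e^{-\tau}\le1/\tau$. The value is thus at least

$$(1-1/\tau)\,v_{j-1}-\eta/\tau\ \ge\ v_{j-1}-2\eta/\tau\ =\ v_j.$$

Conversely, suppose the controller buys $d$ reachable gates on one side and $d'$ on the other, with no type in common. Each of the $dd'$ pairs shares at most $s/\tau^3$ elements, and each shared element passes both of its chance gates with probability $\tau/s$. So a common type of level $j-1$ becomes reachable with probability at most $dd'/\tau^2$. By induction, the expected subsequent gain is at most

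$$\eta\min\Big(1,\frac{dd'}{\tau^2}\Big)\le\frac{\eta\sqrt{dd'}}{\tau}\le(d+d')\frac{\eta}{2\tau}. \tag{8}$$

The right side is the price paid, so such a purchase has no positive value. $\square$

These menus are admissible. Indeed, if $F_0$ is the input of the top gate of $F_\omega$ at a level $j\ge1$, then

$$U(F_0)\ge\Gamma(F_0,F_0)\ge\Gamma(F_\omega,F_\omega)>\eta/2>\eta/(2\tau_j).$$

*Proof of the lower bounds in Theorem 1.* Take $m=\lfloor(800\varepsilon)^{-1/2}\rfloor$, so that $\eta\ge4\varepsilon$. For small enough $\varepsilon_0$ our assumption on $m$ holds. Put $M=M_{K-2}$. For a nonempty set $S\subseteq\Lambda_{K-2}$, let $A_S$ and $B_S$ be the branches of the OR of the $F_\omega$, $\omega\in S$. Lemmas 5 and 8 give

$$\Delta(A_S,B_{S'})=0\ \text{ if }S\cap S'=\emptyset,\qquad \Delta(A_S,B_{S'})>2\varepsilon\ \text{ otherwise.} \tag{9}$$

A protocol for task (a) therefore decides whether two subsets of an $M$-element set are disjoint; empty sets are handled with two extra bits. Any randomized protocol for disjointness with error at most $1/3$ uses at least $c_0M$ bits, where $c_0>0$ is absolute [18, 19].

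For task (b), suppose $S$ and $S'$ intersect. By (9) and Lemma 5, an $\varepsilon$-optimal first stage gives purchases of positive value. By (8), or by (6) when $K=2$, these include a common type on the two sides. They also consist of fewer than $2^{K+1}$ gates: for $K\ge3$ their total price is below $\eta$, and for $K=2$ there are at most two tickets.

After running the protocol, the owner of $A_S$ sends the list of types it bought, if there are fewer than $2^{K+1}$. The other party reports an intersection exactly when the list meets $S'$. This decides disjointness. By (7), the extra cost is $O(2^K\log M)=O(M^{1/6}\log M)$ bits.

For small enough $\varepsilon_0$, uniformly in $K$, both tasks thus need at least $c_0M/2$ bits. The same holds for a message scheme, since sending the string of $A$ lets the other party perform task (a). For $K=2$ we have $M=m$. For $K\ge3$, (7) gives $c_0M/2\ge Y_{K-2}$ as soon as $Y_0\ge2/c_0$. In both cases the bound is at least $\exp_{K-2}(c\,\varepsilon^{-1/2})$. $\square$

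The hard branches are necessarily large, but not much larger than the bound. Since $s_j\le M_{j-1}\le16\tau_j^6\ln M_j$, for fixed $K$ they have at most $M(\log M)^{O(1)}$ vertices. The communication required is therefore almost linear in the size of the tree.

### D. Hardness on trees

We now prove Theorem 2. In MAX-SSAT, the variables $\xi_1,\dots,\xi_N$ of a 3CNF formula are set in order, the odd ones by the controller and the even ones by fair coins. The optimum OPT is the largest expected number of satisfied clauses. It is PSPACE-hard to approximate OPT within some constant factor [20, Theorem 3.3]. Since OPT is at least half the number of clauses and clauses can be repeated, additive error $1/4$ is also PSPACE-hard. If the controller sets all variables we have MAX-3SAT, for which additive error $1/4$ is NP-hard.

For MAX-SSAT, give $\xi_i$ the stage $\lfloor i/2\rfloor+1$ and put $K=\lfloor N/2\rfloor+3$. For MAX-3SAT, give all variables stage 1 and put $K=3$. Let $D$ be the number of clauses and $N_{\rm r}$ the number of random variables.

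Use one label for each clause and $2D$ private labels for each variable, so that $m=D+2DN$. Put $\lambda=1/(8m^2)$ and $\kappa=\eta\lambda$. The *bundle* of a literal is the OR of tickets for the clauses containing it and for the private labels of its variable.

Put each bundle under a gate with the stage of its variable. For the positive literal of a random variable, use a chance gate of probability $1/2$. For every other literal, use a price gate of price $D\kappa$. Let $F$ be the OR of all these menus. Let $F'$ be the OR of one ticket for each label, each under its own chance gate of stage $K-1$ and probability $\lambda$.

A bundle has $U=\max_i(q_i-\pi_i)>0.4>D\kappa$, where $i$ runs over its labels, because two or more tickets net less than $0.2$. Hence $F$ and $F'$ are admissible, and their branches can be computed in polynomial time.

As in Ref. [6], rare arrivals linearize the objective. If $d$ labels are reachable in $F$ after stage $K-2$, Lemma 6 gives the continuation value $\eta[1-(1-\lambda)^d]$. This differs from $\kappa d$ by at most $\eta\lambda^2m^2/2=\kappa/16$. Therefore $\Gamma(F,F')/\kappa$ is within $1/16$ of

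$$\max\mathbb E\big[d-D\cdot(\text{number of bundles bought})\big]. \tag{10}$$

In (10) it is optimal to have exactly one bundle open for each variable. If neither is open, buying the negative one gains at least $2D$ labels and costs $D$. If both are open, dropping the negative one saves $D$ and loses at most $D$ labels. These changes can be made at the stage of the variable, while the rest of the policy proceeds as before.

Policies of this form correspond to strategies for the formula. They reach all $2DN$ private labels and buy $N-N_{\rm r}/2$ bundles on average. So (10) equals $\mathrm{OPT}+D(N+N_{\rm r}/2)$. By Lemma 5, knowing each of $W(A_F+B_{F'})$, $W(A_F)$ and $W(B_{F'})$ within $\kappa/16$ determines OPT within $1/4$.

It remains to amplify the error. Each of these three trees $T$ contains at least two vertices $r^*$, which have degree two. Use them to chain $Z$ copies of $T$, through new vertices of $L_K$ of probability 0. The result is a tree of maximum degree three, with $n\le Z(|T|+1)$ vertices and optimum $ZW(T)$. An error $n^{1-\delta}$ on this tree gives $W(T)$ within $(|T|+1)Z^{-\delta}$. This is below $\kappa/16$ for a polynomially large $Z$. $\square$

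### E. Comparison with binning and with cutting the tree

We prove Proposition 3. For $K=2$ we use the binning idea of Ref. [2], with a rounding rule that controls the error. Put $\beta=\lceil2/\varepsilon\rceil$, root each tree, and fix $\mathbf x_1$.

Consider the following procedure for the second stage. A vertex starts *active* if it is an available vertex of $L_2$, or a vertex of $R$ not used by $\mathbf x_1$. The children of $v$ are attached one at a time, after their own subtrees have been processed. If $v$ and the child are both active, they are matched and become inactive. Initially and after each attachment, an active $v$ is discarded by an independent coin. The coin is chosen so that the probability that $v$ is active is rounded down to a multiple of $1/\beta$.

Just before an attachment, the two vertices are active independently, with probabilities $P$ and $P'$. The attachment gains $PP'$ in expectation and replaces $P$ by $\lfloor\beta P(1-P')\rfloor/\beta$.

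The parents in the matched edges, together with the discarded vertices, cover every second-stage edge. So the procedure falls short of a maximum matching by at most the number of discarded vertices. The mean of this number is at most $2n/\beta\le\varepsilon n$.

The expected total gain can be maximized over $\mathbf x_1$ by dynamic programming. The state of $v$ consists of $P$, whether $v$ is to be used by $\mathbf x_1$, and whether its edge in $\mathbf x_1$ has already been chosen. Each attachment takes $O(\beta^2)$ operations. This proves the first claim.

For arbitrary $K$ we use the separator method [21]. Working upwards from the leaves, delete a vertex whenever its remaining subtree has more than $1/\varepsilon$ vertices. At most $\varepsilon n$ vertices are deleted, so $W$ drops by at most $\varepsilon n$. Each remaining component has at most $1/\varepsilon$ vertices, and hence $2^{O(1/\varepsilon)}$ histories. Solve the components by backward induction and add their values. $\square$

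The second algorithm avoids the tower by giving up entirely on some edges. Theorem 1 applies to any scheme that must be accurate on a prescribed edge.

## V. The multi-stage stochastic independent set problem

Here the vertices of a graph are divided into $K$ stages. At each stage, independent bits $t_i$ are revealed for its vertices, those of the first stage being deterministic. Some of these vertices are then added irrevocably to an independent set, and the reward is $\sum_it_ix_i$ [2].

The cavity decomposition is exact across any bridge. We therefore allow a branch to be any rooted graph, and define $\Delta$ by (2), now with values in $[-1,0]$.

**Corollary 9.** *The upper and lower bounds on $H_K(\varepsilon)$ in Theorem 1 also hold for independent set messages across a bridge. The lower bounds hold already on graphs of maximum degree at most four whose blocks are edges and triangles.*

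*Proof.* Let $z,z'$ indicate that the two roots are selected. The constraint across the bridge can be replaced by a penalty $-zz'$, since a policy that selects both roots can drop the later one at a loss of at most 1. At stage $K$ the interaction is $-\mu(a)\mu(b)$, where $\mu$ now indicates that every action of regret zero ends with the root selected. Section III then applies to $1+\Delta_k$, with $f_a(u)=\max_x[-uP(ax)-\rho(a,x)]$.

For the lower bounds, add a one-input OR node on top of the menu defining $A_S$. The root of $A_S$ then lies on a single edge $e_0$ of $A_S$. Let $e$ be the edge joining the two branches. Pass to the line graph of $A_S+B_{S'}$, giving each edge the stage and the bit of its endpoint in $L$. These bits are independent, because all random vertices are leaves. Independent sets correspond to matchings, so the optimum is unchanged. The line graph of a tree of maximum degree three has the stated form.

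The adjacency between $e_0$ and $e$ is a bridge, and its contribution is

$$\Delta(A_S,B_{S'})-\big[W(B_{S'}\cup\{e\})-W(B_{S'})\big].$$

The owner of the right branch knows the term in brackets. The reduction from disjointness therefore applies as before. $\square$

## VI. Conclusion

For stochastic matching on trees, every stage beyond the second adds one exponential to the worst-case size of an accurate cavity message. Averaging over the random parameters increases the number of bins only quasi-polynomially. The exponential comes from the decisions, since the two sides of an edge must find out whether they have a profitable option in common. The same mechanism rules out a fully polynomial approximation scheme on trees from three stages on, unless $\mathrm P=\mathrm{NP}$.

Three questions remain open. The first is the power of $1/\varepsilon$ at the top of the tower for $K\ge3$, which we have only placed between $1/2$ and $3$. The second concerns independent sets on trees, where the upper bound holds but our lower bound, which uses triangles, does not apply. The third is whether the branches that typically occur in sparse random graphs admit much shorter messages.
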